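# SGD in the Saturation Regime Extrapolates Group Rules from Sorted Strings in Linear Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained only on strings in which every $a$ precedes every $b$ often keeps counting correctly when that order is broken. Reizinger et al. (2024) showed that the test loss cannot account for such *rule extrapolation*, and asked which inductive bias does. We prove that the sampling noise of plain SGD suffices, for linear sequence models with one trainable matrix per position and token, at any width that can represent the rule. The rule is any permutation automaton, such as counting or parity. The model predicts one noisy token that says whether a string leads from a random start state to a random query state.

We train on the $T+1$ sorted strings of length $T$, starting from any model of optimal test loss, even one that rejects every unsorted string. In the small learning rate limit, SGD keeps the loss optimal and converges to a model that is correct on all $2^T$ strings. For an arbitrary training language, we show that minimal sharpness forces correctness on its substitution closure and, at large width, nowhere else. When this closure contains every string, it also identifies gradient fine-tuning. For stable models and mixing data, test loss and sharpness together bound the error on every prompt.

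## 1. Introduction

In the *saturation regime*, a model attains the smallest possible test loss (Liu et al., 2023). Reizinger et al. (2024) showed that three properties remain non-identifiable there: behaviour on zero-probability prompts, behaviour on rare prompts when the loss is only nearly optimal, and fine-tunability. Their leading example is $a^nb^n$, the intersection of a counting rule and an ordering rule. Their Transformers obeyed the counting rule on 43.7% of the prompts that broke the ordering rule. Adversarially trained models with nearly the same loss never did.

They suggested that identifiability might return if one considers only the solutions that the optimizer reaches. **We prove this in a class of models that exhibits all three non-identifiabilities.** Continued training on clean sorted strings removes any non-extrapolating behaviour, although that behaviour costs nothing in loss and no training example displays it.

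| Property | Test loss alone | Test loss and sharpness |
|---|---|---|
| Zero-probability prompts | unconstrained at large width | correct on the substitution closure |
| Rare prompts | an error can cost only $O(2^{-T})$ | polynomial error bound, given stability and mixing |
| Fine-tuning | depends on the parametrization | identified if the closure is everything |

Our **contributions**, all for group rules and the linear models of §3, are:

- proving that, in the small learning rate limit, SGD on sorted strings converges to an extrapolating model from every optimal initialization and from wide, large Gaussian ones (§3.1);
- determining, for every training language, exactly where the flattest models must extrapolate (§3.1);
- bounding the worst-case error by in-distribution quantities, and identifying fine-tunability, under the conditions in the table (§3.2, §3.3).

## 2. Background

**SGD after saturation.** Near a manifold of minimizers, gradient noise produces a slow drift towards smaller Hessian trace (Blanc et al., 2020; Damian et al., 2021). Liu et al. (2023) observed that this applies to language models without added noise. We use the following form, where $\nabla_\Gamma$ is the gradient projected onto the tangent space of $\Gamma$.

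**Theorem 2.1** (Li et al., 2022, Thm. 4.6 and Cor. 5.2). *Let $L$ be the average of finitely many smooth losses. Let SGD with learning rate $\eta$ draw one of them uniformly and independently at each step. Let $\Gamma$ be a smooth submanifold of minimizers on which $\nabla^2L$ has rank $\operatorname{codim}\Gamma$ and equals the gradient covariance. Let $\theta_0$ lie in an open neighbourhood of $\Gamma$ from which gradient flow converges to $\Gamma$, and let $\vartheta(0)$ be its limit. If*

$$\dot\vartheta=-\tfrac14\nabla_\Gamma\operatorname{tr}\nabla^2L(\vartheta)\tag{1}$$

*has a solution for all $t\ge0$, then for each $t>0$ the iterate $\theta_{\lfloor t/\eta^2\rfloor}$ converges in probability to $\vartheta(t)$ as $\eta\to0$.*

This theorem does not say where (1) goes. Global convergence is known for diagonal linear networks (Li et al., 2022) and for certain two-layer networks (Gatmiry et al., 2024). Our problem has arbitrary depth, shares matrices among many paths, and can have unbounded sublevel sets.

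**Flat minima.** The flattest matrix factorizations and deep linear networks are well studied (Mulayoff & Michaeli, 2020; Gatmiry et al., 2023; Ding et al., 2024). Our Lemma A.1 quantifies the kind of layer alignment found there. Ziyin et al. (2024) derive balance equations from parameter symmetries, which we also use. Liu et al. (2023) prove that the flattest model transfers well in a Dyck-language example.

**Extrapolation.** Mészáros et al. (2024) study rule extrapolation empirically and propose a normative account based on the Solomonoff prior. Schug et al. (2024) prove compositional generalization from connected supports, for students no larger than the teacher. Saxe et al. (2022) obtain generalization to untrained routes in gated deep linear networks, through a reduction that assumes structured initial conditions. Cohen-Karlik et al. (2023) and Kamber & Parhi (2026) study extrapolation in length for linear recurrences. We know of no earlier proof that an optimizer produces rule extrapolation from every optimal initialization of an overparametrized model.

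## 3. Identifiability through sharpness

**Rules.** A *group rule* assigns an $n\times n$ permutation matrix $\rho(c)$ to each token $c$ of a finite alphabet $\Sigma$. For $w\in\Sigma^T$, put $\rho(w)=\rho(w_T)\cdots\rho(w_1)$. A prompt $(i,w,j)$ is *valid* if $\rho(w)_{ji}=1$, that is, if $w$ leads from state $i$ to state $j$.

For counting, take $n>T$ and let $a$ and $b$ add $+1$ and $-1$ modulo $n$. Then $(i,w,i)$ is valid exactly when $w$ has equally many $a$s and $b$s. Parity and the word problems of all finite groups are also group rules.

**Data.** The states $i,j$ are uniform and $w\sim\mu$, all independently. The support $S\subseteq\Sigma^T$ of $\mu$ is the *training language*. It encodes the second rule, which test prompts will break. The next token is *yes* with probability $q\in(\frac12,1)$ for valid prompts and $1-q$ for the others. Put $\gamma=\log\frac q{1-q}$.

**Models.** Fix a width $m\ge n$. The parameters $\theta$ are $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{n\times m}$, and a matrix $A_{s,c}\in\mathbb R^{m\times m}$ for each position $s$ and token $c$. Set

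$$F_\theta(w)=CA_{T,w_T}\cdots A_{1,w_1}B .$$

The logit of *yes* is $\gamma(2F_\theta(w)_{ji}-1)$. The test loss $L$ is the expected cross-entropy of this last token. SGD updates all parameters, using one fresh sample per step.

These are position-dependent input-switched networks (Foerster et al., 2017), a class that Golowich et al. (2025) connect to the low-rank structure of LLM logits. At width $n|\Sigma|^T$ they can store the whole prefix, so they realize every function $w\mapsto F(w)$.

**Sharpness.** Call $\theta$ *correct on $w$* if $F_\theta(w)=\rho(w)$. The minimizers of $L$ form the set

$$\Gamma=\{\theta:\theta\text{ is correct on every }w\in S\}.$$

On $\Gamma$, both the Hessian and the gradient covariance equal $4\gamma^2q(1-q)\,\mathbb E[\nabla F_\theta(w)_{ji}\nabla F_\theta(w)_{ji}^\top]$. The Hessian trace there is therefore a fixed multiple of the *sharpness*

$$R(\theta)=\mathbb E\,\|\nabla_\theta F_\theta(w)_{ji}\|^2 .$$

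Its minimum on $\Gamma$ is $T+2$ (Appx. A). We call the models that attain it *flattest*.

### 3.1. Case Study: SGD extrapolates the rule

For distinct $a,b\in\Sigma$, define

$$S_{\rm sort}=\{a^{k-1}c\,b^{T-k}:1\le k\le T,\ c\in\Sigma\}.$$

On $\{a,b\}$, these are the $T+1$ strings in which no $a$ comes after a $b$. On larger alphabets, one arbitrary token may stand between the two blocks.

> **Further training repairs non-extrapolating models.** On sorted strings, the slow drift of SGD carries every optimal model to one that follows the rule on all strings.

**Theorem 3.1** (Rule extrapolation). *Take any group rule, any $T\ge1$, any $m\ge n$, and any $\mu$ with support $S_{\rm sort}$. Let $\mu$ and $q$ be rational. Let $\theta_0$ be any point of $\Gamma$, or any point whose gradient flow converges to a point of $\Gamma$. Then there are a curve $\vartheta$ in $\Gamma$, a flattest model $\theta_\infty$, and constants $M,\lambda>0$ such that:*

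1. *for every $t>0$, the SGD iterate $\theta_{\lfloor t/\eta^2\rfloor}$ converges in probability to $\vartheta(t)$ as $\eta\to0$;*
2. *$\|\vartheta(t)-\theta_\infty\|\le Me^{-\lambda t}$ for all $t\ge0$;*
3. *$\theta_\infty$ is correct on every string in $\Sigma^T$.*

Given $\delta>0$ and a small enough $\eta$, it follows that $O(\eta^{-2}\log(1/\delta))$ steps give error at most $\delta$ on all prompts, with probability at least $1-\delta$. The constants depend on the problem and on $\theta_0$. Rationality is used only to make a sample a uniform draw from a finite list, as in Theorem 2.1.

*Proof (Sketch).* Sorted strings allow deformations that preserve all in-distribution outputs while changing the others. Stationarity along them makes the misalignment between forward and backward states strictly log-convex in the position, wherever misalignment is present. A maximum principle excludes this. A gradient inequality then prevents the weights from escaping to infinity. The proof is in Appx. B. ∎

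The theorem covers starting points that do not extrapolate at all.

**Proposition 3.2.** *Let $S=S_{\rm sort}$.*

1. *If $m\ge2n$, some $\theta\in\Gamma$ has $F_\theta(w)=0$ for all $w\notin S$.*
2. *Fix $\delta>0$ and a sufficiently large $\sigma$. Initialize all entries independently from $\mathcal N(0,\sigma^2/m)$. With probability tending to one as $m\to\infty$, gradient flow converges to some $\theta\in\Gamma$ with $|F_\theta(w)_{ji}|\le\delta$ for all $w\notin S$ and all $i,j$.*

The proof is in Appx. C. From this Gaussian initialization, training has two phases. The first reaches optimal test loss with a model that prefers *no* on every zero-probability prompt. The second leaves the loss unchanged and makes all those answers correct.

We next ask which training languages permit extrapolation. The *substitution closure* $\overline S$ is the smallest subset of $\Sigma^T$ that contains $S$ and satisfies

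$$uv,\ u'v,\ u'v'\in\overline S\quad\Longrightarrow\quad uv'\in\overline S .$$

So two prefixes that share one continuation share all of them. This is the closure behind zero-reversible inference (Angluin, 1982), and it is related to substitutability (Clark & Eyraud, 2007).

**Theorem 3.3** (Exact range of extrapolation). *For every $\mu$, every flattest model is correct on $\overline S$. If $m\ge n|\overline S|$, some flattest model has $F_\theta(w)=0$ for every $w\notin\overline S$. Moreover, $\overline{S_{\rm sort}}=\Sigma^T$.*

*Proof (Sketch).* In a flattest model, the state written by a training prefix equals the state read by its continuation. Prefixes with a common continuation therefore receive the same representation, up to the action of the rule. The proof is in Appx. D. ∎

For example, forbidding the substring $bb$ also gives closure $\Sigma^T$. In contrast, the strings with equally many $a$s and $b$s form a closed language. Flatness forces a group rule to survive violations of the ordering constraint. At large width, it does not force survival across violations of a counting constraint.

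### 3.2. Case Study: $\varepsilon$-identifiability on rare prompts

The in-context learning counterexample of Reizinger et al. (2024) alters a model on exponentially rare prompts. We show that sharpness detects alterations of this kind in our setting.

Call $\theta$ *$K$-stable*, for $K\ge1$, if every product of consecutive factors of $CA_{T,w_T}\cdots A_{1,w_1}B$ has operator norm at most $K$, for every $w$. Define

$$e(w)=\frac{\|F_\theta(w)-\rho(w)\|_F}{\sqrt n},\qquad \Delta=R(\theta)-(T+2)+5(T+2)\,\mathbb E_\mu e(w).$$

If the excess test loss is $\varepsilon$, then $\mathbb E_\mu e=O_\gamma(n^{3/2}(\sqrt\varepsilon+\varepsilon))$. So test loss and sharpness control $\Delta$.

> **Sharpness detects errors that the test loss misses.** For stable models and mixing data, the two quantities bound the error on every prompt, however unlikely.

**Theorem 3.4** (Worst-case bound). *Suppose each token has probability at least $\pi>0$ at each position under $\mu$. Suppose also that, for each $s$, any two nonconstant real functions of $w_{\le s}$ and $w_{>s}$ respectively have correlation at most $1-g$, where $0<g\le1$. Then every $K$-stable model has $\Delta\ge0$ and*

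$$\max_{w\in\Sigma^T}e(w)\le\Delta+O\!\left(K^3T^{3/2}\sqrt{\frac{\Delta}{g\pi}}\right).$$

*The implied constant is absolute. In particular, it does not depend on the width.*

The proof is in Appx. E. The hypotheses allow zero-probability strings, for example under a mixing Markov chain that forbids $bb$.

Test loss and stability alone give no such bound. Let $\mu$ be uniform on $\{a,b\}^T$. Take two copies of the rule, reset the second to zero on each $b$, and subtract its output from the first. This model is $2$-stable and has excess loss $O_\gamma(2^{-T})$, yet $e(a^T)=1$.

### 3.3. Case Study: Identifiability of fine-tunability

Multiplying $B$ by a constant and dividing $C$ by it preserves the function but changes the effect of a gradient step. Let $\theta^\circ$ be the width-$n$ model with $B=C=I$ and $A_{s,c}=\rho(c)$.

> **With full closure, all flattest models fine-tune alike.** Their width and training history no longer matter.

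**Theorem 3.5.** *Suppose $\overline S=\Sigma^T$ and $\theta$ is flattest. Apply the same sequence of gradient steps to $\theta$ and $\theta^\circ$, with arbitrary learning rates and arbitrary differentiable losses of $(F(w))_{w\in\Sigma^T}$. After every step, the two models compute the same function.*

The proof is in Appx. F. The theorem applies to every limit $\theta_\infty$ in Theorem 3.1. It establishes uniqueness, and does not say that this parametrization transfers best.

## 4. The saturation regime

The loss constrains only the product of the state written by a prefix and the state read by its continuation. Sharpness measures the sizes of both. For a fixed product, these sizes are smallest when the two states coincide. Each training string therefore imposes an equality between internal representations, and chains of such equalities reach strings that never occur.

**Lessons for identifiability research.**

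1. *Reachability can restore identifiability.* On sorted strings, every limit of (1) computes the same function, although at large width $\Gamma$ contains every out-of-distribution behaviour.
2. *Removing unused states is not enough.* At each interior position, the training data both write and read all $2n$ states of the model in Proposition 3.2(1). SGD has to merge states that are in use.
3. *The source of the bias matters.* Gradient flow fixes every point of $\Gamma$. The second phase is entirely due to sampling noise.

## 5. Discussion: where next?

Our results do not cover Transformers, weights shared across positions, or in-context learning itself. The loss is taken on one noisy token, so the model is exposed to the ordering rule but is not trained to generate it. The random start and query states ensure that each string is seen from every state of the rule. We prove convergence of SGD only for $S_{\rm sort}$, with no explicit bound on the learning rate.

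**Research questions.**

**Question 5.1.** For which other languages does SGD reach the flattest models? For many of them $\Gamma$ is singular, so Theorem 2.1 must also be extended.

**Question 5.2.** In Transformers, does rule extrapolation continue to improve after the test loss saturates? If so, does the substitution closure predict where it improves?

## 6. Conclusion

For group rules in linear sequence models, minimal sharpness determines behaviour that the test loss leaves open, and it does so on the substitution closure of the data. On sorted strings, SGD attains minimal sharpness from every optimal starting point in the small learning rate limit. This gives a complete account of rule extrapolation in one setting where it is non-identifiable.

## A. Framework and notation

For matrices with $n$ columns, write $\langle U,V\rangle=\operatorname{tr}(U^\top V)/n$ and $|U|^2=\langle U,U\rangle$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the Euclidean norm of a vector or parameter.

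For $0\le s\le T$, define the *forward* and *backward* states

$$Z_s(w)=A_{s,w_s}\cdots A_{1,w_1}B\,\rho(w_{\le s})^\top,\qquad W_s(w)=(CA_{T,w_T}\cdots A_{s+1,w_{s+1}})^\top\rho(w_{>s}).$$

They depend only on $w_{\le s}$ and $w_{>s}$ respectively. We have $Z_0=B$ and $W_T=C^\top$. With $c=w_s$,

$$Z_s=A_{s,c}Z_{s-1}\rho(c)^\top,\qquad W_{s-1}=A_{s,c}^\top W_s\rho(c).\tag{2}$$

Also $W_s^\top Z_s=\rho(w_{>s})^\top F(w)\rho(w_{\le s})^\top$. So correctness on $w$ is equivalent to $W_s^\top Z_s=I$, for one $s$ or for all.

Put $H_s=|Z_s|^2$, $D_s=|W_s|^2$ and $H_{-1}=D_{T+1}=1$. Put $\tau_s=H_{s-1}D_s$ for $0\le s\le T+1$.

The gradient of $F(w)_{ji}$ in $A_{s,w_s}$ is the outer product of a column of $W_s$ and a column of $Z_{s-1}$. Given $w$, the two columns are chosen uniformly and independently. The matrices $B$ and $C$ contribute $\tau_0$ and $\tau_{T+1}$ in the same way. Hence

$$R=\mathbb E_\mu\sum_{s=0}^{T+1}\tau_s .\tag{3}$$

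We will also use the identities

$$\prod_{k=0}^{T+1}\tau_k=\prod_{k=0}^TH_kD_k,\qquad \prod_{k\le s}\tau_k=D_s\prod_{0\le k<s}H_kD_k,\qquad \prod_{k>s}\tau_k=H_s\prod_{s<k\le T}H_kD_k.\tag{4}$$

Let $\Delta(w)=\sum_s\tau_s-(T+2)+5(T+2)e(w)$, so that $\Delta=\mathbb E_\mu\Delta(w)$.

**Lemma A.1.** *For every $\theta$ and $w$, we have $\Delta(w)\ge e(w)$. If $\Delta(w)\le\frac1{10(T+2)}$, then $(H_s-1)^2$, $(D_s-1)^2$ and $|Z_s-W_s|^2$ are all $O(T\Delta(w))$, with absolute constants.*

*Proof.* Write $e=e(w)$ and $d=\Delta(w)$. If $e\ge\frac12$, then $d\ge(T+2)(5e-1)\ge3(T+2)e$. The first claim follows and the second is vacuous.

Suppose $e<\frac12$. By Cauchy–Schwarz,

$$\sqrt{H_sD_s}\ge\langle W_s,Z_s\rangle=\langle\rho(w),F(w)\rangle\ge1-e .$$

So $l_s:=\log(H_sD_s)+4e\ge0$. Let $\psi(\tau)=\tau-1-\log\tau\ge0$. By (4),

$$d=\sum_{s=0}^{T+1}\psi(\tau_s)+\sum_{s=0}^Tl_s+(T+6)e\ge e .$$

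Now let $d\le\frac1{10(T+2)}$. Then $|\log\tau_s|\le1$, and on this range $\psi(\tau)\ge(\log\tau)^2/3$. Therefore

$$\sum_s|\log\tau_s|\le\sqrt{3(T+2)d},\qquad\sum_s|\log(H_sD_s)|\le4d .$$

By (4), both $|\log H_s|$ and $|\log D_s|$ are at most $\sqrt{3(T+2)d}+4d\le1$. This bounds $H_s-1$ and $D_s-1$. Finally,

$$|Z_s-W_s|^2\le(\sqrt{H_s}-\sqrt{D_s})^2+2(\sqrt{H_sD_s}-1)+2e=O(Td).\qquad∎$$

Call $w$ *tight* if the model is correct on $w$ and $Z_s(w)=W_s(w)$ for all $s$. A tight string has $H_s=D_s=1$. By Lemma A.1, $R\ge T+2$ on $\Gamma$, with equality exactly when every $w\in S$ is tight. The model $\theta^\circ$, padded with zeros, attains equality.

## B. Proof of Theorem 3.1

The proof has six steps.

- **Step 1** reduces SGD to the gradient flow of $R$ on $\Gamma$.
- **Step 2** constructs tangent directions.
- **Step 3** shows that stationarity along them forces $R=T+2$.
- **Step 4** deduces that $R\to T+2$ along the flow.
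- **Step 5** proves a gradient inequality near that value.
- **Step 6** proves convergence of the parameters.

Throughout, $S=S_{\rm sort}$. Constants may depend on $T,m,n,\Sigma$ and $\mu$. We use two properties of $S$.

First, a string belongs to $S$ exactly when each adjacent pair satisfies $w_k=a$ or $w_{k+1}=b$. So $S$ permits *splicing*: if $w,w'\in S$ and $w_s=w'_s$, then $w_{\le s}w'_{>s}\in S$.

Second, the sets

$$\mathcal A_s=\{w\in S:w_{\le s}=a^s\},\qquad\mathcal B_s=\{w\in S:w_{>s}=b^{T-s}\}$$

cover $S$, and both contain $a^sb^{T-s}$. Let $X_s$ be the common value of $Z_s$ on $\mathcal A_s$. Let $Y_s$ be the common value of $W_s$ on $\mathcal B_s$. On $\Gamma$, it follows that

$$Y_s^\top X_s=Y_s^\top Z_s(w)=W_s(w)^\top X_s=I\qquad(w\in S).\tag{5}$$

Thus $\Pi_s=X_sY_s^\top$ is idempotent, with $\Pi_sZ_s=X_s$ and $\Pi_s^\top W_s=Y_s$.

### Step 1: the limiting flow

Order $S$ as follows: first $b^T$, then $a^kb^{T-k}$ for $k=1,\dots,T$, and then the strings $a^{k-1}cb^{T-k}$ with $c\notin\{a,b\}$. Assign to them the matrices $B$, $A_{k,a}$ and $A_{k,c}$ respectively. No string uses the matrix assigned to a later one.

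On $\Gamma$, all forward and backward states of training strings have full column rank. Varying the assigned matrix therefore moves $F(w)$ in any direction. So the Jacobian of $\theta\mapsto(F(w))_{w\in S}$, restricted to these matrices, is block triangular with surjective diagonal blocks.

Hence $\Gamma$ is a closed smooth submanifold of codimension $n^2|S|$, and $\nabla^2L$ has that rank on it. Near each point of $\Gamma$ we have $\|\nabla L\|^2\ge c_0(L-\min L)$ for some $c_0>0$. Gradient flow therefore converges to $\Gamma$ from a neighbourhood of $\Gamma$, and by continuity its whole basin is open.

After a constant rescaling of time, (1) becomes $\dot\vartheta=-\nabla_\Gamma R$. Put $R_0=R(\vartheta(0))$. Then

$$\int\|\nabla_\Gamma R\|^2\,dt\le R_0,\qquad\|\vartheta(t)\|\le\|\vartheta(0)\|+\sqrt{R_0t}.\tag{6}$$

Since $\Gamma$ is closed, the solution exists for all time. Theorem 2.1 gives claim 1.

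### Step 2: tangent directions

Fix $\theta\in\Gamma$. For $0\le s\le T$, choose $m\times m$ matrices $E_s$ and $N_s$, subject only to

$$Y_s^\top N_s=0,\qquad N_sX_s=0 .$$

Since $S=\mathcal A_s\cup\mathcal B_s$, we have $W_s^\top N_sZ_s=0$ on all of $S$.

For $A=A_{s,c}$, let $Q$ be the orthogonal projector onto the span of the columns of all $Z_{s-1}(w)$ with $w\in S$ and $w_s=c$. Define a direction $\dot\theta$ by

$$\dot B=E_0B,\qquad\dot C=C(N_T-E_T),\qquad\dot A=E_sA-AE_{s-1}-(N_sA-AN_{s-1})(I-Q).\tag{7}$$

Let $w,w'\in S$ both have token $c$ at position $s$. Applying (2) to their splice gives

$$W_s(w')^\top N_sAZ_{s-1}(w)=0=W_s(w')^\top AN_{s-1}Z_{s-1}(w).$$

Hence $W_s(w')^\top(N_sA-AN_{s-1})Q=0$. For every $w\in S$ with $w_s=c$, we obtain

$$\dot AZ_{s-1}=(E_sA-AE_{s-1})Z_{s-1},\qquad W_s^\top\dot A=W_s^\top\big(A(N_{s-1}-E_{s-1})-(N_s-E_s)A\big).$$

Forward and backward induction in (2) now give

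$$\dot Z_s=E_sZ_s,\qquad\dot W_s=(N_s-E_s)^\top W_s\qquad(w\in S).\tag{8}$$

The derivative of $W_s^\top Z_s$ is $W_s^\top N_sZ_s=0$. So $\dot\theta$ is tangent to $\Gamma$.

Define $P_s=\mathbb E_\mu[D_{s+1}Z_sZ_s^\top]$ and $P'_s=\mathbb E_\mu[H_{s-1}W_sW_s^\top]$. By (3), (7) and (8),

$$\dot R=\frac2n\sum_s\operatorname{tr}\big(E_s(P_s-P_s')+N_sP_s'\big),\qquad\|\dot\theta\|=O\Big(\|\theta\|\max_s(\|E_s\|+\|N_s\|)\Big).\tag{9}$$

### Step 3: a maximum principle

The next lemma concerns states alone. They need not come from any finite parameter.

**Lemma B.1.** *Consider matrices $Z_s(w),W_s(w)$, for $w\in S$ and $0\le s\le T$, with $W_s^\top Z_s=I$. Suppose that $Z_s=X_s$ on $\mathcal A_s$ and $W_s=Y_s$ on $\mathcal B_s$. Suppose also that, for every $s$,*

$$P_s=P_s',\qquad\zeta^\top P_s\xi=0\quad\text{whenever }X_s^\top\zeta=0\text{ and }Y_s^\top\xi=0.\tag{10}$$

*Then $\tau_s(w)=1$ for all $s$ and $w$.*

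*Proof.* The identities (5) hold. Let $p_s=\|\Pi_s\|\ge1$. We first show that every $p_s$ equals $1$.

Fix $s$ with $p_s>1$, and drop this index from the matrices. Put

$$\alpha=\mathbb E[D_{s+1}\mathbf 1_{\mathcal A_s}],\quad\alpha'=\mathbb E[D_{s+1}\mathbf 1_{S\setminus\mathcal A_s}],\quad\beta=\mathbb E[H_{s-1}\mathbf 1_{\mathcal B_s}],\quad\beta'=\mathbb E[H_{s-1}\mathbf 1_{S\setminus\mathcal B_s}].$$

Then $\alpha,\beta>0$, $P\succeq\alpha XX^\top$ and $P=P'\succeq\beta YY^\top$.

Choose unit singular vectors with $\Pi y=p_sx$ and $\Pi^\top x=p_sy$. Idempotence gives $\Pi x=x$ and $\Pi^\top y=y$. With $r=1/p_s$, set

$$\xi=\frac{x-ry}{1-r^2},\qquad\zeta=\frac{y-rx}{1-r^2}.$$

Then $\Pi\xi=0$ and $\Pi^\top\zeta=0$, so $Y^\top\xi=0$ and $X^\top\zeta=0$. Also $x=\xi+r\zeta$ and $y=\zeta+r\xi$. By (10),

$$x^\top Px=\xi^\top P\xi+r^2\zeta^\top P\zeta\ge\alpha\|X^\top\xi\|^2+\beta r^2\|Y^\top\zeta\|^2 .$$

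Since $x=XY^\top x$, (5) gives $W(w)^\top x=Y^\top x=rY^\top\zeta$ for every $w\in S$. Thus

$$x^\top Px=x^\top P'x=(\beta+\beta')r^2\|Y^\top\zeta\|^2 .$$

Comparing these expressions, and repeating the argument with $y$ and the forward states, yields

$$\alpha\|X^\top\xi\|^2\le\beta'r^2\|Y^\top\zeta\|^2,\qquad\beta\|Y^\top\zeta\|^2\le\alpha'r^2\|X^\top\xi\|^2 .$$

The vector $X^\top\xi=X^\top x$ is nonzero, because $x$ lies in the range of $X$. Likewise $Y^\top\zeta\ne0$. Multiplying the two inequalities gives

$$p_s^4\le\frac{\alpha'\beta'}{\alpha\beta}.\tag{11}$$

We have $\alpha'=0$ when $s=0$, and $\beta'=0$ when $s=T$. So (11) forces $0<s<T$.

Next we bound the right side of (11). On $S\setminus\mathcal A_s\subseteq\mathcal B_{s+1}$ we have $D_{s+1}=|Y_{s+1}|^2$. On all of $S$ we have $D_{s+1}\ge|Y_{s+1}|^2/p_{s+1}^2$, because $Y_{s+1}=\Pi_{s+1}^\top W_{s+1}$. The same reasoning applies to $H_{s-1}$. Therefore

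$$\frac{\alpha'}\alpha\le p_{s+1}^2\frac{1-\mu(\mathcal A_s)}{\mu(\mathcal A_s)},\qquad\frac{\beta'}\beta\le p_{s-1}^2\frac{1-\mu(\mathcal B_s)}{\mu(\mathcal B_s)}.$$

The two sets cover $S$ and overlap, so $\mu(\mathcal A_s)+\mu(\mathcal B_s)>1$. We conclude that

$$p_s>1\quad\Longrightarrow\quad0<s<T\ \text{ and }\ p_s^2<p_{s-1}p_{s+1}.$$

This is impossible at an index that maximizes $p_s$. Hence every $p_s$ equals $1$.

An idempotent of norm one is an orthogonal projector. So $X_s$ and $Y_s$ have the same range. Taking $\zeta=\xi$ orthogonal to this range in (10) shows that the columns of all $Z_s(w)$ and $W_s(w)$ lie in it. Thus $Z_s=\Pi_sZ_s=X_s$ and $W_s=Y_s$ throughout $S$.

The equation $P_s=P_s'$ now reads $D_{s+1}X_sX_s^\top=H_{s-1}Y_sY_s^\top$. Its trace gives $\tau_{s+1}=\tau_s$. Multiplying it by $X_s^\top$ on the left and $X_s$ on the right shows that $(X_s^\top X_s)^2$ is a multiple of $I$. Hence $X_s^\top X_s=H_sI$, $Y_s=X_s/H_s$ and $H_sD_s=1$. By (4), the equal positive numbers $\tau_s$ have product one. ∎

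### Step 4: the sharpness tends to its minimum

There are times $t_k\to\infty$ at which

$$(1+\|\vartheta\|)\,\|\nabla_\Gamma R\|\to0.\tag{12}$$

Otherwise, the second bound in (6) would give $\|\nabla_\Gamma R\|^2\ge c_0/t$ for some $c_0>0$ and all large $t$. This contradicts the first bound.

Along the flow, $\tau_s(w)\le R_0/\mu(w)$ and $H_sD_s\ge1$ for $w\in S$. By (4), all states of training strings stay bounded. Pass to a subsequence along which they converge. By (9) and (12), $\dot R\to0$ for any bounded admissible choices of $E_s$ and $N_s$.

Taking one arbitrary $E_s$, with all other matrices zero, gives $P_s=P_s'$ in the limit.

Now let $\xi,\zeta$ be as in (10) for the limiting states. At time $t_k$, take

$$N_s=(I-\Pi_s)\xi\zeta^\top(I-\Pi_s),$$

with all other matrices zero. This choice is admissible and converges to $\xi\zeta^\top$. It gives $\zeta^\top P_s'\xi=0$ in the limit.

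Lemma B.1 and (3) show that $R(\vartheta(t_k))\to T+2$. By monotonicity, $R(\vartheta(t))\to T+2$.

### Step 5: a gradient inequality

We claim that there are $c_1,\varepsilon_0>0$ such that every $\theta\in\Gamma$ with $\varepsilon:=\sqrt{R(\theta)-(T+2)}\le\varepsilon_0$ satisfies

$$(1+\|\theta\|)\,\|\nabla_\Gamma R(\theta)\|\ge c_1\varepsilon.\tag{13}$$

All implied constants in this step are independent of $\theta$.

For $w\in S$ we have $\Delta(w)\le\varepsilon^2/\mu(w)$. Lemma A.1 gives $Z_s-W_s=O(\varepsilon)$. The string $a^sb^{T-s}$ gives $X_s-Y_s=O(\varepsilon)$, and so $X_s^\top X_s=I+O(\varepsilon)$.

Put $J_s=X_s(X_s^\top X_s)^{-1/2}$, which has orthonormal columns. Every training string has $Z_s=X_s$ or $W_s=Y_s$. So both of its states at position $s$ equal $J_s+O(\varepsilon)$.

Dropping the index $s$, define

$$G=-(X-J)J^\top+J(Y-J)^\top(I-JJ^\top)=O(\varepsilon).$$

From $X^\top Y=I$ we get $(X-J)^\top J+J^\top(Y-J)=O(\varepsilon^2)$. Hence

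$$GJ=-(X-J),\qquad G^\top J=Y-J+O(\varepsilon^2).$$

Use the direction (7) with $E=G-(I-\Pi)$ and $N=-2(I-\Pi)$ at every position. By (5) and (8),

$$\dot Z=-(Z-J)+O(\varepsilon^2),\qquad\dot W=-(W-J)+O(\varepsilon^2).\tag{14}$$

On $\Gamma$ we have $|Z_s-W_s|^2=H_s+D_s-2$ for $w\in S$. So (3) can be rewritten as

$$R-(T+2)=\mathbb E_\mu\Big[\sum_{s=1}^T(H_{s-1}-1)(D_s-1)+\sum_{s=0}^T|Z_s-W_s|^2\Big].$$

Each factor $\phi\in\{H_s-1,\ D_s-1,\ Z_s-W_s\}$ is $O(\varepsilon)$. By (14), it satisfies $\dot\phi=-\phi+O(\varepsilon^2)$. Therefore $\dot R=-2\varepsilon^2+O(\varepsilon^3)$.

It remains to bound $\|\dot\theta\|$. Since $B=X_0$ and $C=Y_T^\top$, we have $\dot B=G_0B$ and $\dot C=-CG_T$. For $A=A_{s,c}$, apply (2) to $w=a^{s-1}cb^{T-s}\in S$:

$$\Pi_sA-A\Pi_{s-1}=X_s\rho(c)W_{s-1}(w)^\top-Z_s(w)\rho(c)Y_{s-1}^\top .$$

Both terms on the right equal $J_s\rho(c)J_{s-1}^\top+O(\varepsilon)$, so their difference is $O(\varepsilon)$. Substituting in (7) gives $\|\dot\theta\|=O((1+\|\theta\|)\varepsilon)$. Now (13) follows from $|\dot R|\le\|\nabla_\Gamma R\|\,\|\dot\theta\|$.

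### Step 6: convergence

By Step 4, (13) holds along the flow after some finite time. If $\varepsilon$ reaches zero, the flow is stationary. Otherwise $2\varepsilon\dot\varepsilon=-\|\nabla_\Gamma R\|^2$, and

$$\frac{\|\dot\vartheta\|}{1+\|\vartheta\|}\le\frac{\|\nabla_\Gamma R\|^2}{c_1\varepsilon}=-\frac2{c_1}\dot\varepsilon .$$

Integrating shows that $1+\|\vartheta\|\le M_1$ for some constant $M_1$. Then (13) gives $\dot\varepsilon\le-c_1^2\varepsilon/(2M_1^2)$. The length of the trajectory after time $t$ is at most $2M_1\varepsilon(t)/c_1$.

Thus $\vartheta$ converges exponentially fast to some $\theta_\infty\in\Gamma$ with $R(\theta_\infty)=T+2$. This is claim 2. Claim 3 follows from Theorem 3.3, whose proof is independent of this appendix. ∎

## C. Proof of Proposition 3.2

**Part 1.** Consider the automaton with two states, "only $a$ so far" and "switched". The first state loops on $a$ and moves to the second on any other token. The second loops on $b$ and has no other transitions. Let $V_c$ be its $2\times2$ transition matrices. Take

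$$B=(1,0)^\top\otimes I,\qquad A_{s,c}=V_c\otimes\rho(c),\qquad C=(1,1)\otimes I,$$

padded with zeros. Then $F(w)=\mathbf 1[w\in S]\,\rho(w)$.

**Part 2.** We use the lazy-training argument (Chizat et al., 2019). Constants here are independent of $m$ and of $\sigma\ge1$.

With probability tending to one, every initial matrix has operator norm at most $3\sigma$. Condition on one layer at a time and apply the law of large numbers. For each $s$, the vectors $\sigma^{-s-1}A_{s,u_s}\cdots A_{1,u_1}Be_i$, indexed by $(i,u)$, are asymptotically orthonormal. The same holds for the normalized backward vectors. Each entry of each $F(w)$ tends to zero in probability.

The inner product of the gradients for two prompts has one term per matrix. A term survives in the limit only if the prompts use that same matrix and agree both before and after it. So the Gram matrix of the gradients, over all prompts, tends to $(T+2)\sigma^{2T+2}I$.

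On the unit ball around the initialization, the gradients of the entries of $F$ are $O(\sigma^{T+1})$. Their Hessians have operator norm $O(\sigma^T)$. With probability tending to one, the Gram matrix throughout this ball is therefore

$$\sigma^{2T+2}\big((T+2)I+O(1/\sigma)\big).\tag{15}$$

Write $L=\ell((F(w))_{w\in S})$. The function $\ell$ is coercive and has a positive definite Hessian. On the compact set $\{\ell\le\ell(0)+1\}$, the quantities $\|\nabla\ell\|^2$ and $\ell-\min\ell$ are thus within constant factors of each other.

For large $\sigma$, (15) shows that the excess loss decays exponentially at rate $\Omega(\sigma^{2T+2})$ while the flow remains in the ball. Hence $\int\|\nabla\ell\|\,dt=O(\sigma^{-2T-2})$, and the path has length $O(\sigma^{-T-1})<1$. The flow never leaves the ball, and it converges to a point of $\Gamma$.

Entries of $F(w)$ with $w\notin S$ move only through off-diagonal entries of (15). Their total change is $O(1/\sigma)$. ∎

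## D. Proof of Theorem 3.3

**Step 1: tightness is preserved by substitution.** Let $uv$, $u'v$ and $u'v'$ be tight, and let $k=|u|$. Indexing each state by the part of the string on which it depends,

$$Z_k(u)=W_k(v)=Z_k(u')=W_k(v').$$

By (2), the string $uv'$ has the same states as $uv$ at all positions $s\le k$. It has the same states as $u'v'$ at all positions $s\ge k$. So it is tight. In a flattest model all of $S$ is tight, and hence so is all of $\overline S$.

**Step 2: a flattest model that fails elsewhere.** For a prefix $u$, define its *residual* $\{v:uv\in\overline S\}$. Two residuals that intersect are equal, by the substitution rule.

At position $s$, take one basis vector for each nonempty residual of a prefix of length $s$. There are at most $|\overline S|$ of these, and exactly one at each of $s=0$ and $s=T$. Let $V_{s,c}$ send the vector for the residual of $u$ to that of $uc$, or to zero if the latter is empty. Set $A_{s,c}=V_{s,c}\otimes\rho(c)$ and $B=C=I$, and pad with zeros. Then $F(w)=\mathbf 1[w\in\overline S]\,\rho(w)$.

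For $uv\in\overline S$, the forward state is $z\otimes I$, where $z$ is the vector for the residual of $u$. The backward state is $z'\otimes I$, where $z'$ indicates the residuals that contain $v$. Exactly one residual contains $v$, so $z'=z$. Every training string is tight, and the model is flattest.

**Step 3: the closure of sorted strings.** We show by induction on $s$ that $ub^{T-s}\in\overline{S_{\rm sort}}$ for every $u\in\Sigma^s$. This holds for $s=0$. Substitution applied to $ub^{T-s}$, $a^sb^{T-s}$ and $a^scb^{T-s-1}$ gives $ucb^{T-s-1}$ for every token $c$. ∎

## E. Proof of Theorem 3.4

Lemma A.1 gives $\Delta\ge\mathbb E_\mu e\ge0$. Stability gives $|Z_s-W_s|^2\le4K^2$. Use this bound when $\Delta(w)>\frac1{10(T+2)}$, and Lemma A.1 otherwise. Then

$$\mathbb E_\mu|Z_s-W_s|^2=O(K^2T\Delta).$$

Put $J_s=\mathbb E_\mu Z_s$. Let $v_Z$ and $v_W$ be the variances of $Z_s$ and $W_s$ in the norm $|\cdot|$. Applying the correlation bound entrywise, followed by Cauchy–Schwarz, gives

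$$\mathbb E_\mu|Z_s-W_s|^2\ge v_Z+v_W-2(1-g)\sqrt{v_Zv_W}\ge g\,v_Z .$$

So $\mathbb E_\mu|Z_s-J_s|^2\le\kappa^2$ for all $s$, where $\kappa^2=O(K^2T\Delta/g)$.

Define the deterministic matrix $U_{s,c}=A_{s,c}J_{s-1}\rho(c)^\top-J_s$. For any string with $w_s=c$, (2) gives

$$Z_s-J_s=A_{s,c}(Z_{s-1}-J_{s-1})\rho(c)^\top+U_{s,c}.\tag{16}$$

The event $w_s=c$ has probability at least $\pi$. Taking conditional $L^2$ norms yields $|U_{s,c}|\le2K\kappa/\sqrt\pi$.

Now unroll (16) along an arbitrary $w\in\Sigma^T$, starting from $Z_0=J_0$. By stability,

$$|C(Z_T(w)-J_T)|\le2K^2T\kappa/\sqrt\pi .$$

Finally, $CZ_T(w)=F(w)\rho(w)^\top$. So $e(w)=|CZ_T(w)-I|$, and $|CJ_T-I|\le\mathbb E_\mu e\le\Delta$. The triangle inequality completes the proof. ∎

The relation to test loss stated in §3.2 follows from convexity. An error $d$ in one entry costs $\Omega_\gamma(\min(d^2,|d|))$ in cross-entropy on that prompt. Hence $\mathbb E|d|=O_\gamma(\sqrt\varepsilon+\varepsilon)$, and $\mathbb E_\mu e\le n^{3/2}\,\mathbb E|d|$.

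## F. Proof of Theorem 3.5

By Step 1 of Appx. D, every string is tight. So $Z_s(u)=W_s(v)$ for all prefixes $u$ and suffixes $v$. Call this common matrix $J_s$. It satisfies $J_s^\top J_s=I$. By (2), the parameters of $\theta$ and $\theta^\circ$ are related by

$$B=J_0B^\circ,\qquad C=C^\circ J_T^\top,\qquad A_{s,c}J_{s-1}=J_sA^\circ_{s,c},\qquad J_s^\top A_{s,c}=A^\circ_{s,c}J_{s-1}^\top.\tag{17}$$

For any two models related by (17), we have $Z_s=J_sZ_s^\circ$ and $W_s=J_sW_s^\circ$. They therefore compute the same function. For any differentiable loss of that function, their gradients satisfy

$$\nabla_B=J_0\nabla_{B^\circ},\qquad\nabla_C=\nabla_{C^\circ}J_T^\top,\qquad\nabla_{A_{s,c}}=J_s\nabla_{A^\circ_{s,c}}J_{s-1}^\top .$$

A gradient step thus preserves (17), with the same matrices $J_s$. The theorem follows by induction on the number of steps. ∎
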